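# Tight Bounds on the Size of Shortest-Path Discretizations of the Close-Enough Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

Behdani and Smith model the Close-Enough Traveling Salesman Problem (CETSP) in two stages: binary variables order the $n$ targets, and a shortest path in a finite network estimates the tour length for that order. We determine how many nodes such a network needs, in the worst case, to estimate the length of *every* order within relative error $\varepsilon$, for small $\varepsilon$ and $n\ge C\log(1/\varepsilon)$. The network may have arbitrary arc costs tailored to the instance. For compact neighborhoods lying within twice the optimal tour length of the depot, the answer is $\Theta(n^3/\varepsilon^2)$, even if the neighborhoods are connected. The grid-based scheme of Behdani and Smith is therefore optimal in this sense, up to a constant factor. For unit discs at distance at least one from each other and from the depot, the answer is $\Theta(n/\sqrt\varepsilon)$. On these instances, the dependence on $\varepsilon$ in their arc-based guarantee can be improved quadratically, and no further.

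*Key words:* Close-Enough Traveling Salesman Problem; Discretization; Shortest Paths; Formulation Size; Lower Bounds.

---

## 1. Introduction

An instance of the CETSP consists of a depot and $n$ compact neighborhoods in the plane. The task is to find a shortest closed route from the depot that meets all of the neighborhoods. The problem models remote meter reading (Gulczynski et al., 2006) and data collection from wireless sensors (Yuan et al., 2007).

Behdani and Smith (2014) bound the optimal tour length by dividing the neighborhoods into cells, which are either grid rectangles or circular arcs. Their most effective formulation first orders the targets. It then solves a shortest-path problem whose nodes are the incident cell–target pairs and whose costs are distances between cells. Refining the cells adds no binary variables, so the price of accuracy is the size of this network. Their error estimate is proportional to $n$ times the cell diameter. To guarantee relative error $\varepsilon$, it calls for order $n^3/\varepsilon^2$ nodes with a uniform grid over a region comparable in diameter to the tour. With arcs, it calls for order $n/\varepsilon$ nodes on disjoint unit discs whose tour has length of order $n$.

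Later work has sought better discretizations. Carrabs et al. (2017) represent discs by interior points and obtain both lower and upper bounds, and Carrabs et al. (2020) choose the points adaptively. For a prescribed order of disjoint discs, Qi et al. (2023) place points nonuniformly and obtain a $(1+\varepsilon)$-approximation in time $O(n\varepsilon^{-1/2}\log(1/\varepsilon)+1/\varepsilon)$. Grids with spacing proportional to $\varepsilon/n$ also appear in approximation schemes (Mitchell, 2007). These results leave open whether a better choice of nodes and costs could give a much smaller network.

We know of no earlier lower bound on the size of such networks. The closest result is that of Gaubert et al. (2011), who show that approximating a smooth value function in dimension $d$ takes order $\varepsilon^{-d/2}$ max-plus basis functions. Their basis functions come from a fixed family of quadratics, whereas our nodes have no prescribed meaning. The min-plus circuit bounds of Jerrum and Snir (1982) concern exact computation by a circuit chosen before the costs are known. Our networks are approximate and may depend on the entire instance.

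Our contribution is a pair of lower bounds that are tight in both $n$ and $\varepsilon$. For small $\varepsilon$ and $n\ge C\log(1/\varepsilon)$, a network that is accurate for all orders can require $\Omega(n^3/\varepsilon^2)$ nodes for connected neighborhoods, and $\Omega(n/\sqrt\varepsilon)$ nodes for separated unit discs. The matching upper bounds are elementary. The lower bounds do not apply to methods that approximate only the optimal value, or to conic models and their polyhedral approximations (Coutinho et al., 2016; Araya et al., 2025).

Both proofs start from the fooling-set argument for finite automata (Birget, 1992; Glaister and Shallit, 1996): two paths that share a node can exchange their endings. A single exchange between nearby tours changes their lengths by far less than the permitted error. We therefore construct instances in which $\Omega(n)$ exchanges along a tour can be made together, so that their effects add and every target is still visited exactly once.

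Section 2 defines the model, proves the upper bounds, and develops the exchange argument. Section 3 treats general neighborhoods, and Section 4 treats discs. Section 5 lists open questions.

## 2. Preliminaries

We define networks in Section 2.1 and give two constructions in Section 2.2. Section 2.3 contains the argument common to both lower bounds.

### 2.1 Definitions and Notation

Let $M$ be a set of $n$ targets with nonempty compact neighborhoods $S_m$, $m\in M$, and let the depot $p_0$ be the origin. An *order* is a bijection $w:\{1,\dots,n\}\to M$. Its length is

$$L(w)=\min\Big\{\sum_{i=0}^{n}|p_{i+1}-p_i| : p_i\in S_{w(i)}\text{ for }1\le i\le n,\ p_{n+1}=p_0\Big\}.$$

The optimal tour length is $l^*=\min_w L(w)$, which we assume to be positive.

**Definition 1.** A *network* consists of disjoint finite node sets $Q_m$, $m\in M$, a source $\psi$, a sink $\tau$, and a cost $d(q,q')\in\mathbb R\cup\{+\infty\}$ for each ordered pair of nodes. Its *size* is $\sum_m|Q_m|$. Its value on an order $w$ is

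$$V(w)=\min\Big\{d(\psi,q_1)+\sum_{i=1}^{n-1}d(q_i,q_{i+1})+d(q_n,\tau): q_i\in Q_{w(i)}\Big\}.$$

The network is *$\varepsilon$-accurate* if $(1-\varepsilon)L(w)\le V(w)\le(1+\varepsilon)L(w)$ for every $w$. □

In the network of Behdani and Smith, $Q_m$ has one node for each cell meeting $S_m$, and $d$ is the minimum distance between cells. Models that select one of finitely many points in each neighborhood also fit Definition 1. A cost that depends only on a pair of consecutive targets can be absorbed into $d$.

We call an instance *localized* if every neighborhood is contained in the disc of radius $2l^*$ about the depot. We call it a *separated disc instance* if the neighborhoods are unit discs at distance at least one from each other and from the depot.

**Remark 1.** Some requirement beyond the optimal value is needed to make the size question meaningful. One node per target, with all costs equal to $l^*/(n+1)$, already gives $\min_wV(w)=l^*$. Definition 1 is equivalent to requiring an accurate optimal value under every feasible set of side constraints or branching decisions on the order.

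A lower bound on $n$ is also needed. Using the prefixes of orders as nodes gives an exact network of size at most $e\,n!$. Thus the condition $n\ge C\log(1/\varepsilon)$ in our theorems is best possible up to a factor $O(\log\log(1/\varepsilon))$. □

### 2.2 Upper Bounds

The first proposition is the estimate of Behdani and Smith, applied to each order.

**Proposition 1.** For a localized instance and $0<\varepsilon<1$, the grid-based network with square cells of side $\varepsilon l^*/(3n)$ is $\varepsilon$-accurate, satisfies $V\le L$, and has size $O(n^3/\varepsilon^2)$.

*Proof.* The cells containing the points of an optimal tour for $w$ give $V(w)\le L(w)$. Conversely, represent each arc of an optimal network path by a shortest segment between its cells. Within each cell, join the two segment ends through a point of the corresponding neighborhood. This adds at most $2n$ cell diameters, so $L(w)\le V(w)+\varepsilon l^*$. Each neighborhood meets $O(n^2/\varepsilon^2)$ cells. □

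Now consider an optimal tour for an order $w$ of a separated disc instance. Let $c_i$ be the center of $S_{w(i)}$, and let $u_i$ be the unit vector from $p_i$ to $p_{i+1}$. First-order optimality says that $p_i$ minimizes $\langle u_{i-1}-u_i,\cdot\rangle$ over its disc. Hence

$$u_i-u_{i-1}=|u_i-u_{i-1}|\,(p_i-c_i).\tag{1}$$

Rounding along the circles therefore has a second-order effect. We do not claim this observation as new; compare Qi et al. (2023).

**Proposition 2.** For $0<\varepsilon<1$, every separated disc instance has an $\varepsilon$-accurate network of size $n\lceil 6/\sqrt\varepsilon\,\rceil$ with $V\le L$.

*Proof.* Place $K=\lceil6/\sqrt\varepsilon\,\rceil$ equally spaced nodes on each circle, and let $d$ be Euclidean distance divided by $1+\varepsilon$. Then $V\ge L/(1+\varepsilon)$.

Take an optimal tour for $w$. If $p_i$ is interior to its disc, it lies on the segment $p_{i-1}p_{i+1}$, and we slide it along that segment to the circle. Now move each $p_i$ to a nearest node $p_i+\Delta_i$, so that $|\Delta_i|\le s=\pi/K$. Since $\langle p_i-c_i,\Delta_i\rangle=-|\Delta_i|^2/2$, equation (1) gives $\langle u_{i-1}-u_i,\Delta_i\rangle\le s^2$. Apply

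$$|x+\Delta|\le|x|+\frac{\langle x,\Delta\rangle}{|x|}+\frac{|\Delta|^2}{2|x|}$$

to each edge. All edges have length at least one, so the total increase is at most

$$ns^2+2(n+1)s^2\le3s^2L(w)\le\varepsilon L(w).$$

Thus $V(w)\le L(w)$. □

### 2.3 Exchanging Parts of Orders

Suppose that $M$ is partitioned into *blocks* $B_1,\dots,B_T$ and single targets $g_1,\dots,g_{T-1}$, called *gates*. We take $T$ to be a multiple of four, and call the $T/2$ gates with $T/4<t\le3T/4$ *central*.

Let $(w_z)_{z\in Z}$ be a finite family of orders. Each lists $B_1,g_1,B_2,\dots,g_{T-1},B_T$ in this sequence, with its own arrangement inside the blocks. Given an accurate network, fix an optimal path for each $w_z$.

An *exchange* at $g_t$ is a pair of distinct indices $z,z'$ whose paths use the same node of $Q_{g_t}$. Choose a collection of disjoint exchanges at each gate, and let $\rho_t$ be the permutation of $Z$ that swaps the pairs chosen at $g_t$. The *track* of $z$ is the sequence defined by $z_1=z$ and $z_{t+1}=\rho_t(z_t)$. Let $\hat w_z$ be the order that arranges each block $B_t$ as $w_{z_t}$ does.

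**Proposition 3.** Suppose that the network is $\varepsilon$-accurate with $\varepsilon\le1/2$, and that $L(w_z)\le\bar L$ for all $z$. Then

$$\frac1{|Z|}\sum_{z\in Z}\big(L(\hat w_z)-L(w_z)\big)\le4\varepsilon\bar L.\tag{2}$$

*Proof.* Cut the fixed paths at the gates. The pieces along the track of $z$ join to form a path for $\hat w_z$. Each map $z\mapsto z_t$ is a bijection, so every piece is used exactly once. Therefore $\sum_zV(\hat w_z)\le\sum_zV(w_z)$. Accuracy gives

$$\sum_zL(\hat w_z)\le\frac{1+\varepsilon}{1-\varepsilon}\sum_zL(w_z)\le(1+4\varepsilon)\sum_zL(w_z).\qquad\square$$

## 3. Lower Bound for General Neighborhoods

In our first construction, each order $w_z$ sends the tour to a point of a fine grid and repeatedly tests that it is still there. We describe the instance in Section 3.1, bound the cost of changing grid points in Section 3.2, and select the exchanges in Section 3.3. We make no attempt to optimize constants.

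### 3.1 Construction

Let $N=2^J$ satisfy $T\le N\le2^T$, and put

$$h=1/N,\qquad b=1280,\qquad \Lambda=b^2,\qquad \eta=h/\Lambda.$$

Write $[N]=\{0,\dots,N-1\}$ and $a_i=2+ih$ for $i\in[N]$. Let $Z=[N]^2$, and set $P(z)=(a_i,a_j)$ for $z=(i,j)$.

The *vertical comb* of a finite set $X\subset(0,5)$ is the connected set

$$\big(X\times[-5,5]\big)\cup\big([-5,5]\times\{5\}\big).$$

The *horizontal comb* is obtained by interchanging coordinates. Every neighborhood in this section is a comb. A tour of length less than 10 stays in the open box $(-5,5)^2$. Inside this box, it meets the vertical comb of $X$ exactly when its first coordinate belongs to $X$.

**Anchors.** An *anchor* consists of $6J+2$ targets: the vertical and horizontal combs of $X_0=\{2\}$ and of the sets

$$X_{j,r}=\{k2^{-j}: k\equiv r\ (\mathrm{mod}\ 3)\}\cap(0,5),\qquad 1\le j\le J,\ r\in\{0,1,2\}.$$

**Proposition 4.** For each $z\in Z$, the anchor has an arrangement with two properties. The segment from the origin to $P(z)$ visits the combs in the stated sequence. Every path from the origin that does so inside the open box has length at least $|P(z)|$.

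*Proof.* Let $a$ be the first coordinate of $P(z)$, and put $a^{(j)}=2^{-j}\lfloor2^ja\rfloor$. Then $2=a^{(0)}\le\dots\le a^{(J)}=a$. At each level $j$, *select* the set containing $a^{(j)}$ and assign this value to its vertical comb. Assign to every other vertical comb the least element of its set, which is at most $3/2$. Treat the horizontal combs in the same way, using the second coordinate. Sort all combs by the time at which the segment reaches their assigned values, breaking ties by increasing level. This gives the first property.

Suppose that a path follows this sequence and visits the selected vertical comb of level $j$ at first coordinate $x_j$. If $x_j=a^{(j)}$ for all $j$, its total horizontal movement is at least $a$. Otherwise, let $j\ge1$ be the first level at which equality fails. Then $|x_j-a^{(j)}|\ge3\cdot2^{-j}$ and $a^{(j)}-a^{(j-1)}\le2^{-j}$. Hence

$$|x_j-x_{j-1}|\ge2^{1-j}>a-a^{(j-1)},$$

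and the horizontal movement is again at least $a$. The same argument applies vertically. The length of a path is at least the Euclidean norm of the pair formed by its total horizontal and vertical movements. □

**Labels.** Call a sequence in $[N]^T$ *tame* if, after at most two of its increments are discarded, the absolute values of the others sum to at most $T$.

**Proposition 5.** There are maps $\chi_1,\dots,\chi_T:[N]\to\{0,1\}^b$ with the following property. For any two tame sequences $x,x'$, fewer than $T/80$ indices $t$ satisfy both $x_t\ne x'_t$ and $\chi_t(x_t)=\chi_t(x'_t)$.

*Proof.* We first count tame sequences. There are at most $2^T$ choices for the discarded positions. There are at most $N^3\le2^{3T}$ choices for the first entry and the entries following those positions. The remaining increments can be chosen in at most $2^T\binom{2T}{T}\le2^{3T}$ ways. Thus there are at most $2^{14T}$ pairs of tame sequences.

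Choose all labels independently and uniformly. A given pair violates the assertion with probability at most $2^T2^{-bT/80}=2^{-15T}$. The union bound completes the proof. □

**Tests.** Let $A=\{a_i:i\in[N]\}$. For $1\le t\le T$, $1\le k\le b$, and $v\in\{0,1\}$, form the set $A_{t,k,v}$ as follows. For each $i$, include $a_i$ if bit $k$ of $\chi_t(i)$ equals $v$, and include $a_i+\eta$ otherwise.

The *vertical test* of block $t$ has $b$ consecutive rounds. Round $k$ contains $\Lambda$ copies of each of the vertical combs of $A$, $A_{t,k,0}$, and $A_{t,k,1}$. To arrange the test *for $i$*, let $v$ be bit $k$ of $\chi_t(i)$, and list round $k$ as

$$\underbrace{A,\ A_{t,k,v},\ \dots,\ A,\ A_{t,k,v}}_{\Lambda\text{ pairs}},\quad\underbrace{A_{t,k,1-v},\ \dots,\ A_{t,k,1-v}}_{\Lambda\text{ copies}}.\tag{3}$$

The *horizontal test* is defined in the same way with horizontal combs.

Each block consists of its vertical test followed by its horizontal test. In addition, $B_1$ begins with one anchor and $B_T$ ends with another. Each gate is a copy of the vertical comb of $A$. For $z=(i,j)$, the order $w_z$ arranges all vertical tests for $i$ and all horizontal tests for $j$. It arranges the first anchor as in Proposition 4, and the second in the reverse sequence.

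A tour for $w_z$ can go straight to $P(z)$, make one excursion of length $2\eta$ in each round, and return straight to the depot. Since $hT\le1$ and $|P(z)|<3\sqrt2$,

$$L(w_z)\le2|P(z)|+4b\eta T=2|P(z)|+\frac{hT}{320}<10.\tag{4}$$

Because $J\le T$, the instance has at most $C_1T$ targets for an absolute constant $C_1$. Every tour shorter than 10 reaches both lines $x=2$ and $y=2$, so $l^*\ge4\sqrt2$. All combs lie within distance $5\sqrt2$ of the depot, so the instance is localized.

### 3.2 The Cost of Changing Grid Points

A track $(z_1,\dots,z_T)$ has a *jump* at $t$ if $z_t\ne z_{t+1}$. The *radius* of this jump is

$$\ell=\min\{\|z_t-z_{t+1}\|_\infty,\ T/4\},$$

and its *window* is $\{t-\ell+1,\dots,t+\ell\}$.

**Proposition 6.** Suppose that the windows of a track are pairwise disjoint subsets of $\{1,\dots,T\}$, and let $G$ be the sum of their radii. The corresponding order $\hat w$ satisfies

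$$L(\hat w)\ge|P(z_1)|+|P(z_T)|+\frac h4\Big(G-\frac T{40}\Big).\tag{5}$$

*Proof.* Disjointness gives $G\le T/2$, so the right side of (5) is less than 10. We may therefore assume that an optimal tour stays in the open box. Let $\mu$ be the length of its part between the two anchors. By Proposition 4,

$$L(\hat w)\ge|P(z_1)|+|P(z_T)|+\mu.$$

It remains to prove $G\le T/40+4\mu/h$. We may assume that $\mu\le hT$.

Define $x_t\in[N]$ so that the tour visits the first comb of the vertical test in block $t$ at first coordinate $a_{x_t}$. Define $y_t$ similarly from the horizontal test. The absolute increments of each of the sequences $(x_t)$ and $(y_t)$ sum to at most $\mu/h\le T$, so both are tame. The two coordinate sequences of the track are also tame, since at most two jumps have radius $T/4$.

Write $z_t=(i_t,j_t)$. Say that the vertical test of block $t$ *fails* if $\chi_t(x_t)\ne\chi_t(i_t)$. We claim that the tour travels at least $h/2$ during a failed test. If some visit in the test has first coordinate outside $\{a_{x_t},a_{x_t}+\eta\}$, the tour travels at least $h-\eta\ge h/2$. Otherwise, consider a round whose bit differs between the two labels. By (3), the tour moves from $a_{x_t}$ to $a_{x_t}+\eta$ at least $\Lambda$ times, and so travels at least $h$. The same reasoning applies to horizontal tests. Hence at most $2\mu/h$ tests fail in total.

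Call block $t$ *displaced* if $(x_t,y_t)\ne z_t$. By Proposition 5, applied to each coordinate, at most $T/40+2\mu/h$ blocks are displaced.

Consider a window of radius $\ell$. The track is constant on each of its halves. If one half is entirely displaced, the window contains at least $\ell$ displaced blocks. Otherwise, $(x_t,y_t)$ agrees with the track somewhere in each half, so the absolute increments of $(x_t)$ and $(y_t)$ within the window sum to at least $\ell$. Summing over the disjoint windows gives

$$G\le\Big(\frac T{40}+\frac{2\mu}h\Big)+\frac{2\mu}h.\qquad\square$$

### 3.3 Selecting the Exchanges

**Theorem 1.** There are constants $c,C,\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $n\ge C\log(1/\varepsilon)$, there is a localized instance with at most $n$ connected neighborhoods for which every $\varepsilon$-accurate network has size at least $cn^3/\varepsilon^2$.

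*Proof.* Let $T$ be the largest multiple of four with $C_1T\le n$. Choose a power of two $N$ such that

$$\frac T{30000\,\varepsilon}\le N\le\frac T{15000\,\varepsilon}.\tag{6}$$

Suitable constants ensure $\varepsilon\le1/30000$ and $T\ge2\log_2(1/\varepsilon)$. Then $T\le N\le2^T$, and the construction applies. It suffices to rule out an $\varepsilon$-accurate network of size at most $TN^2/10$.

Suppose that one exists. At each central gate $g_t$, take a maximal collection of disjoint exchanges. At most one index per node remains unpaired, so there are at least $(N^2-|Q_{g_t}|)/2$ pairs. Altogether we obtain at least $TN^2/5$ *candidates*. Give each candidate the radius and window of the jump it would create. Since its gate is central, the window lies in $\{1,\dots,T\}$.

Two candidates *conflict* if they share an index of $Z$ and their windows meet. As in the Vitali covering lemma, scan the candidates by nonincreasing radius, and keep each one that conflicts with none already kept. Charge each kept candidate to itself, and each rejected candidate to a kept one that caused its rejection.

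A kept candidate of radius $\ell$ at $g_t$ receives charges only from gates $g_{t'}$ with $|t-t'|<2\ell$, and at most two from each. It thus receives at most $8\ell$ charges. Consequently, the kept radii sum to at least $TN^2/40$.

Perform the kept exchanges. Consecutive jumps of a track come from exchanges that share an index, so their windows are disjoint. These windows are intervals occurring in the order of the jumps, and hence all windows of the track are disjoint. Each exchange creates a jump in two of the $N^2$ tracks, so the average of $G$ is at least $T/20$.

Both $z_1$ and $z_T$ run through $Z$ as the track varies. Averaging (5) and subtracting (4) gives

$$\frac1{|Z|}\sum_z\big(L(\hat w_z)-L(w_z)\big)\ge\frac{hT}{160}-\frac{hT}{320}=\frac T{320N}>40\varepsilon,$$

where the last step uses (6). This contradicts (2) with $\bar L=10$. □

**Remark 2.** Theorem 1 also holds for simple rectilinear polygons. Replace every comb by its Minkowski sum with a sufficiently small square. All lengths $L(w)$ change by arbitrarily small amounts, so an $\varepsilon$-accurate network for the polygons is $2\varepsilon$-accurate for the combs. □

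## 4. Lower Bound for Discs

Our second construction makes the tour bounce between two walls of discs. Section 4.1 describes the instance and its reflection equations. Section 4.2 shows that the incoming and outgoing directions at a gate are well spread as the order varies. Section 4.3 uses this spread to find costly exchanges.

### 4.1 Construction

Fix $k=10^9$, $K=k^2$, and $R=1000k$. For $0\le s<T$, *slot* $s$ contains a left array and a right array of $K$ unit discs each. Their centers are initially

$$(-4i,\ 4ks+4j)\quad\text{and}\quad(R+4i,\ 4ks+4j),\qquad1\le i\le k,\ 0\le j<k.$$

Each disc is then raised by its own *offset* in $[0,1]$, to be chosen later. Every choice gives a separated disc instance.

Assign the slots $0,2,\dots,T-2,T-1,T-3,\dots,1$, in this sequence, to $t=1,\dots,T$. One fixed left disc in the slot of $t$ is the gate $g_t$; for $t=T$, this disc is deleted. The other $2K-1$ discs form $B_t$. There are $n'=2KT-1$ targets.

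Let $W$ consist of all orders $B_1,g_1,\dots,g_{T-1},B_T$ in which each block alternates between right and left discs, beginning on the right. We use the orders themselves as indices, so that $Z=W$. Gate $g_t$ always occupies position $2Kt$.

Fix $w\in W$. Edge $i$ joins positions $i$ and $i+1$. Put $c_0=c_{n'+1}=0$ and

$$(X_i,Y_i)=(-1)^i(c_{i+1}-c_i).$$

Consecutive slots differ by at most two, and the first and last slots are 0 and 1. Hence $R\le X_i\le R+8k$ and $|Y_i|\le12k$. In particular,

$$L(w)\le4RKT.\tag{7}$$

Write $v(\theta)=(\cos\theta,\sin\theta)$. The directions of an optimal tour have the form $u_i=(-1)^iv(\theta_i)$ with $|\theta_i|\le0.02$. By (1),

$$p_i=c_i+(-1)^i\,v\Big(\frac{\theta_{i-1}+\theta_i}2\Big),\qquad1\le i\le n'.$$

The component of $p_{i+1}-p_i$ perpendicular to $v(\theta_i)$ vanishes, which gives

$$X_i\sin\theta_i+\sin\frac{\theta_{i-1}-\theta_i}2+\sin\frac{\theta_{i+1}-\theta_i}2=Y_i\cos\theta_i.\tag{8}$$

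For the two edges at the depot, the term involving a nonexistent edge is omitted.

Compare two optimal tours, possibly for different orders or offsets, at an edge $i$ where their values of $X_i$ agree. Let $\Delta_j$ be the difference between their angles on edge $j$, and let $y_i$ be the difference between their values of $Y_i$. The bounds on $Y_i$ and on the angles define a convex domain, so the mean value theorem applied to (8) yields

$$\lambda_i\Delta_i+\lambda_i^-\Delta_{i-1}+\lambda_i^+\Delta_{i+1}=\gamma_iy_i,\tag{9}$$

with $0.9R\le\lambda_i\le1.1R$, $0.49\le\lambda_i^\pm\le0.5$, and $0.99\le\gamma_i\le1$.

**Proposition 7.**

(a) Fix the offsets. If edge $i$ joins the same two discs in two orders of $W$, then $|\Delta_{i\pm1}|\le3R\max\{|\Delta_i|,|\Delta_{i\mp1}|\}$.

(b) Fix an order in $W$, and change the offsets so that $|y_i|\le s$ for all $i$. Then $|\Delta_i|\le2s/R$ for all $i$. Moreover, $|\Delta_i|\le3s/R^2$ if $y_i=0$, and $|\Delta_i|\ge0.8s/R$ if $|y_i|=s$.

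*Proof.* For (a), set $y_i=0$ in (9) and use $(1.1R+0.5)/0.49\le3R$.

For (b), apply (9) at an index maximizing $|\Delta_i|$. This gives $(0.9R-1)\max_i|\Delta_i|\le s$, which proves the first assertion. Substituting back gives $|\lambda_i\Delta_i-\gamma_iy_i|\le2s/R$ for every $i$. The other two assertions follow from the bounds on $\lambda_i$ and $\gamma_i$. □

Part (b) also shows that the angles are uniquely determined by the order and the offsets, and depend continuously on the offsets.

### 4.2 Distribution of Directions at a Gate

For $w\in W$, let $\alpha_t(w)=\theta_{2Kt-1}$ and $\beta_t(w)=\theta_{2Kt}$ be the angles of the two edges at $g_t$. Given $\delta>0$, let $\kappa_t$ be the fraction of pairs $(w,w')\in W^2$ satisfying

$$|\alpha_t(w)-\alpha_t(w')|\le\delta\quad\text{and}\quad|\beta_t(w)-\beta_t(w')|\le\delta.\tag{10}$$

Our tours behave like trajectories of a dispersing billiard (Sinai, 1970). A reflection magnifies a difference by a factor $O(k)$, whereas the number of choices per reflection is of order $k^2$. We exploit this imbalance by adapting the transversality method for Bernoulli convolutions (Peres and Solomyak, 1996).

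**Proposition 8.** Let $C_0=65R^2$. If $2^{-T}\le\delta^2$, the offsets can be chosen so that the average of $\kappa_t$ over the central gates is at most $C_0\delta^2$.

*Proof.* Choose the offsets independently and uniformly. It suffices to bound the expectation of $\kappa_t$ for one central gate. Let $g=2Kt$ be its position.

First fix orders $w,w'$ that differ both before and after the gate. Let $g-a$ and $g+a'$ be the nearest positions on each side at which they differ, where $a,a'\ge1$. If (10) holds, repeated use of Proposition 7(a) gives

$$|\Delta_{g-a}|\le(3R)^{a-1}\delta,\qquad|\Delta_{g+a'-1}|\le(3R)^{a'-1}\delta,\tag{11}$$

where $\Delta_i=\theta_i(w)-\theta_i(w')$.

Let $D=w(g-a)$ and $D'=w(g+a')$. Condition on all offsets except those of $D$ and $D'$. Regard $\Psi=(\Delta_{g-a},\Delta_{g+a'-1})$ as a function of these two offsets.

In both orders, $D$ precedes the gate and $D'$ follows it, so no edge meets both discs. Edge $g-a$ meets $D$ in $w$, but meets neither disc in $w'$. Likewise, edge $g+a'-1$ meets $D'$ in $w$, but neither disc in $w'$.

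Change the two offsets, and let $s$ be the larger absolute change. Apply Proposition 7(b) to each order. The coordinate of $\Psi$ corresponding to the larger change moves by at least

$$\frac{0.8s}R-\frac{3s}{R^2}\ge\frac s{2R}.$$

Thus $\Psi$ is injective, and its inverse is $2R$-Lipschitz in the maximum norm. The inverse enlarges area by a factor of at most $4R^2$. By (11), the probability of (10) is therefore at most

$$16R^2\delta^2(3R)^{a+a'-2}.\tag{12}$$

Next choose $w,w'$ independently and uniformly from $W$. Each order is specified by independent uniform permutations of arrays of size $r\in\{K-1,K\}$. Two such permutations agree in $j$ prescribed places with probability

$$\frac{(r-j)!}{r!}\le\Big(\frac er\Big)^j\le\Big(\frac3K\Big)^j.$$

In a run of positions immediately before or after $g_t$, at most one quarter are gates. Two orders therefore agree on such runs of total length $j$ with probability at most

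$$(3/K)^{3j/4}\le(6R)^{-j},\tag{13}$$

by our choice of $k$. In particular, given values $a,a'$ occur with probability at most $(6R)^{-(a+a'-2)}$.

There are at least $T$ positions on each side of a central gate. By (13), the orders agree on an entire side with probability at most $2\cdot2^{-T}\le2\delta^2$. Combining this with (12) yields

$$\mathbb E\,\kappa_t\le2\delta^2+16R^2\delta^2\sum_{a,a'\ge1}2^{-(a+a'-2)}\le65R^2\delta^2.\qquad\square$$

### 4.3 Selecting the Exchanges

Call an exchange at $g_t$ *costly* if its two orders can be named $w,w'$ so that

$$\alpha_t(w)-\alpha_t(w')\ge\delta\quad\text{and}\quad\beta_t(w)-\beta_t(w')\ge\delta.$$

The next proposition shows that the effects of costly exchanges add, even after all tours are reoptimized.

**Proposition 9.** If $E$ exchanges are performed as in Section 2.3, and all are costly, then

$$\sum_{w\in W}\big(L(\hat w)-L(w)\big)\ge E\delta^2/3.$$

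*Proof.* Let $u_0,\dots,u_{n'}$ be any unit vectors. For any order $w$, sum the inequalities $|p_{i+1}-p_i|\ge\langle u_i,p_{i+1}-p_i\rangle$ and minimize over each disc. This gives

$$L(w)\ge\sum_{i=1}^{n'}\Big(\langle u_{i-1}-u_i,c_i\rangle-|u_{i-1}-u_i|\Big).\tag{14}$$

By (1), equality holds for the directions of an optimal tour.

Apply (14) to each new order. On each piece between successive gates, or between a gate and the depot, use the optimal directions of the original order that supplied the piece. Now sum over all new orders. The terms at discs other than gates are exactly the original terms. The inner products at the gates also have the same total as before, because each incoming and outgoing direction is used once. Only the norm terms at exchanged gates change.

At a gate with angles $\alpha,\beta$, the norm is $H(\alpha,\beta)=2\cos((\alpha-\beta)/2)$. A costly exchange between angle pairs $(\alpha,\beta)$ and $(\alpha',\beta')$ therefore increases the total by

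$$H(\alpha,\beta)+H(\alpha',\beta')-H(\alpha,\beta')-H(\alpha',\beta)=\int_{\alpha'}^{\alpha}\!\int_{\beta'}^{\beta}\frac12\cos\frac{x-y}2\,dy\,dx\ge\frac{\delta^2}3.\qquad\square$$

**Theorem 2.** There are constants $c,C,\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $n\ge C\log(1/\varepsilon)$, there is a separated disc instance with at most $n$ discs for which every $\varepsilon$-accurate network has size at least $cn/\sqrt\varepsilon$.

*Proof.* Let $T$ be the largest multiple of four with $2KT-1\le n$, and put $\delta=20\sqrt{RK\varepsilon}$. Suitable constants ensure $\delta\le1/4$ and $2^{-T}\le\delta^2$. Fix offsets as in Proposition 8. It suffices to rule out an $\varepsilon$-accurate network of size $S\le T/(16C_0\delta)$.

Suppose that one exists. At each central gate, choose a maximal collection of disjoint costly exchanges. Let $f_t$ be the fraction of orders left unpaired at $g_t$. Assign each order to the square indexed by

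$$\big(\lfloor\alpha_t/\delta\rfloor,\ \lfloor\beta_t/\delta\rfloor\big).$$

A *diagonal* is a set of squares whose two indices have a fixed difference. At most $0.08/\delta+3\le1/\delta$ diagonals are occupied.

The unpaired orders using a given node occupy at most two squares on each diagonal. Otherwise, two of them would differ by at least two in both indices, in the same direction, and would form another costly exchange. Hence all unpaired orders occupy at most $2|Q_{g_t}|/\delta$ squares.

Orders in the same square satisfy (10), so the Cauchy–Schwarz inequality gives $f_t^2\le2|Q_{g_t}|\kappa_t/\delta$. A second application, over the central gates, gives

$$\sum_tf_t\le\Big(\frac{2S}\delta\sum_t\kappa_t\Big)^{1/2}\le\sqrt{STC_0\delta}\le\frac T4.$$

There are $T/2$ central gates, so at least $|W|T/8$ exchanges have been chosen. By Proposition 9, performing them increases the average tour length by at least

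$$\frac{T\delta^2}{24}=\frac{400}{24}\,\varepsilon RKT>16\,\varepsilon RKT.$$

This contradicts (2) and (7). □

## 5. Conclusions and Future Research

For small $\varepsilon$ and $n\ge C\log(1/\varepsilon)$, we determined the worst-case number of nodes in a shortest-path network that is $\varepsilon$-accurate for all visiting orders. Proposition 1 and Theorem 1 give $\Theta(n^3/\varepsilon^2)$ for localized instances. In this setting, no choice of cells, representative points, or arc costs improves on the uniform grid by more than a constant factor in the worst case. Proposition 2 and Theorem 2 give $\Theta(n/\sqrt\varepsilon)$ for separated discs. The constants in both lower bounds are far from practical, so these results describe growth rates and do not predict performance on benchmark instances.

The optimal size remains open for overlapping discs and for general convex neighborhoods, since the construction in Section 3 relies on nonconvexity. It is also open how much can be saved when a cost may depend on three consecutive nodes, as in the expanded formulation of Behdani and Smith. Finally, one could ask whether the same lower bounds hold when accuracy is required only for nearly optimal orders.
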